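# A SHORT PROOF OF THE RISK FORMULA FOR GENERALIZED RIDGE REGRESSION WITH MANY RANDOM PREDICTORS

Claude

*Autonomous unpublished manuscript*

$1^o$ Serdobolskii [1, Chapter VIII] found the leading part of the quadratic risk of a mixture of ridge regressions and gave an estimator of this risk. We derive both results, under his moment conditions (1), from one algebraic identity and the deletion of one observation. No limit theorem for random matrices is used.

$2^o$ For a non-random mixing function with a finite fourth moment, the remainder is shown to be of order $\varepsilon$ instead of $\sqrt\varepsilon$, where $\varepsilon$ is the small parameter in (1).

$3^o$ Under the same conditions, the mean absolute error of the estimator, and not only its bias, is of order $\varepsilon$.

Let $\mathbf z=(\mathbf x,y)$ be a random vector with $\mathbf x\in\mathbb R^n$ and $y\in\mathbb R$. The problem is translation invariant, so we take $\mathbf E\,\mathbf z=0$. Let $\mathbf z_1,\dots,\mathbf z_N$, $N\ge2$, be a sample and $\mathbf z_0$ a further independent observation. Put $\lambda=n/N$ and

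$$
\begin{gathered}
M=\max\Big\{\sup_{|\mathbf b|=1}\mathbf E(\mathbf b^T\mathbf x)^4,\ \ \mathbf Ey^4,\ \ \big(\mathbf E|\mathbf x|^4y^4\big)^{1/2}/n\Big\},\\
\gamma=\sup_{\Omega}\operatorname{var}(\mathbf x^T\Omega\mathbf x/n)/M,\qquad \varepsilon=\sqrt{\gamma+1/N},
\end{gathered}\tag{1}
$$

where $\Omega$ runs over positive semidefinite matrices of unit norm. The only assumption on the population is $0<M<\infty$. The population and sample covariance matrices are

$$
W=\mathbf E\,\mathbf z\mathbf z^T=\begin{pmatrix}\Sigma&\mathbf g\\ \mathbf g^T&\sigma^2\end{pmatrix},\qquad
\widehat W=N^{-1}\sum_{m=1}^N(\mathbf z_m-\bar{\mathbf z})(\mathbf z_m-\bar{\mathbf z})^T=\begin{pmatrix}C&\widehat{\mathbf g}\\ \widehat{\mathbf g}^T&\widehat\sigma^2\end{pmatrix}.
$$

Write $H(t)=(I+tC)^{-1}$ and $\mathbf k(t)=tH(t)\widehat{\mathbf g}$. A non-random function $\eta$ of variation at most one on $[0,\infty)$ defines the regression with coefficients $\widehat{\mathbf k}=\int\mathbf k(t)\,d\eta(t)$ and intercept $\widehat l=\bar y-\widehat{\mathbf k}^T\bar{\mathbf x}$. We treat both versions of its risk that occur in [1]:

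$$
R=\mathbf E(y_0-\widehat{\mathbf k}^T\mathbf x_0-\widehat l\,)^2,\qquad R^1=\mathbf E(y_0-\widehat{\mathbf k}^T\mathbf x_0)^2=R-\mathbf E\,\widehat l^{\,2}.
$$

The results are expressed through the functions

$$
\begin{gathered}
\widehat s(t)=1-\lambda+N^{-1}\operatorname{tr}H(t),\qquad s(t)=\mathbf E\,\widehat s(t),\qquad \widehat\kappa(t)=\widehat{\mathbf g}^T\mathbf k(t),\\
\phi(t)=t\mathbf g^T(I+t\Sigma)^{-1}\mathbf g,\qquad \kappa(t)=\sigma^2(1-s(t))+s(t)\phi(ts(t)),\\
K(t,u)=\frac{t\kappa(u)-u\kappa(t)}{t-u},\\
\Delta(t,u)=K(t,u)-(1-s(t))\kappa(u)-(1-s(u))\kappa(t)+\sigma^2(1-s(t))(1-s(u)),
\end{gathered}
$$

with values at $t=u$ taken by continuity. With $d\rho=d\eta/s$, the leading part of the risk is

$$
R_0(\rho)=\sigma^2-2\int\big[\kappa-\sigma^2(1-s)\big]d\rho+\iint\Delta(t,u)\,d\rho(t)\,d\rho(u).\tag{2}
$$

Substituting $\widehat\sigma^2,\widehat\kappa,\widehat s$ for $\sigma^2,\kappa,s$, with $\rho$ unchanged, gives $\widehat K$, $\widehat\Delta$ and the estimator $\widehat R(\rho)$. Our remainders involve

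$$
B=1+\int\big[1+\sqrt M\,t(1+\lambda)\big]^4|d\eta(t)|.
$$

The letter $a$ stands for absolute constants.

**Remark 1.** Two points in [1] need correcting.

First, $\phi$ is printed there with one factor $\widehat{\mathbf g}$, and $\kappa$ with $(1-s)^2$ and $s^2$. The forms above are the ones required by its Lemma 8.7 and by the extremum equation in its Theorem 8.4; see also Example 2 below.

Second, the remainders in its Theorems 8.3 and 8.4 are $a\sqrt M\max(1,\lambda^5)$ times $\eta_8\varepsilon$ and $\eta_6\sqrt\varepsilon$, respectively, where $\eta_j=\int t^j|d\eta|$. Here $\eta_j$ has to be read as $\max(1,M^{j/2}\eta_j)$, like the other coefficients in [1]. Indeed, $R-\mathbf E\widehat R=2\sigma^2/N$ when $\eta=0$.

We have $\varepsilon\le\sqrt2$ and $B\le a\max(1,\lambda^4)\max(1,M^{j/2}\eta_j)$ for $j\ge4$. Hence Theorems 1 and 2 below contain Theorems 8.3 and 8.4 of [1].

Several of our devices are known. The deletion formula for ridge residuals is classical [2, 3]. The near constancy of the factor in it underlies the study of generalized cross-validation in high dimension [4, 5, 6]. Deletion is combined with concentration of quadratic forms in [1] and in Yaskov's short proof of the Marchenko–Pastur law [7]. Differentiating an approximation in a complex ridge parameter is a standard step, used for example in [8].

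The closest recent work is that of Stark and Dörnemann [9]. For linear images of vectors with independent coordinates, they replace $\Sigma$ by the sample covariance between two resolvents and then pass to a divided difference. Misiakiewicz and Saeed [10] obtain non-asymptotic risk formulas under tail bounds for quadratic forms.

The proofs in [1, 9, 10] first approximate the resolvent matrix and then treat products of resolvents. We avoid both stages. Identity (4) below, applied to the pair $\widehat W,W$, expresses the error of the approximation through scalar residuals, and centering is included from the outset.

### Functionals of a Covariance Matrix

Multiplying $\mathbf z$ by $M^{-1/4}$ and $t$ by $\sqrt M$ preserves $\mathbf k,s,\gamma,B$ and divides all risks by $\sqrt M$. So *in all lemmas and proofs $M=1$.* Write $\|\cdot\|_j$ for the $L^j$ norm of a random variable and put

$$\beta=\beta(t)=1+|t|(1+\lambda).$$

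We allow complex $t$ with $\operatorname{Re}t\ge0$, and transposition never includes conjugation. For such $t$ and $\mu\ge0$,

$$|1+t\mu|^2\ge1+|t|^2\mu^2,\qquad \operatorname{Re}\frac{t}{1+t\mu}=\frac{\operatorname{Re}t+|t|^2\mu}{|1+t\mu|^2}\ge0.$$

In particular, $\|H(t)\|\le1$. From (1) we have $\sigma^2\le1$, $\|\Sigma\|\le1$, and

$$
\|\mathbf b^T\mathbf x\|_4\le|\mathbf b|\ \ (\mathbf b\in\mathbb C^n),\qquad \mathbf E|\mathbf x|^4\le n^2,\qquad \mathbf E|\mathbf x_1+\dots+\mathbf x_j|^4\le3j^2n^2.\tag{3}
$$

The last bound follows by expanding the fourth power.

For a real positive semidefinite matrix $V=\begin{pmatrix}A&\mathbf c\\ \mathbf c^T&v\end{pmatrix}$ define

$$\mathbf k_V(t)=t(I+tA)^{-1}\mathbf c,\qquad \mathbf w_V(t)=(-\mathbf k_V(t),1),\qquad L_V(t)=v-\mathbf c^T\mathbf k_V(t).$$

The following lemma is a form of the resolvent identity.

LEMMA 1. *For two such matrices $U,V$ and $\operatorname{Re}t,\operatorname{Re}u\ge0$,*

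$$
tL_V(t)-uL_U(u)=\mathbf w_U(u)^T(tV-uU)\,\mathbf w_V(t).\tag{4}
$$

*Moreover, $|\mathbf k_V(t)|^2\le|t|v$, and $0\le\mathbf w_V^TV\mathbf w_V\le L_V\le v$ for real $t\ge0$.*

Proof. By definition, $tV\mathbf w_V=(\mathbf k_V,\,tL_V)$. Therefore

$$\mathbf w_U^T\,tV\mathbf w_V=tL_V-\mathbf k_U^T\mathbf k_V .$$

Interchanging $(V,t)$ with $(U,u)$ and subtracting gives (4). Taking $U=V$ and $u=t>0$ in the last display gives $\mathbf w_V^TV\mathbf w_V\le L_V$. Also $\mathbf c^T\mathbf k_V\ge0$ for $t\ge0$, so $L_V\le v$.

Finally, positivity of $V$ gives $\mathbf c=A^{1/2}\mathbf b$ with $|\mathbf b|^2\le v$. The bound on $\mathbf k_V$ follows because $|t|\mu\le|1+t\mu|^2$ for every eigenvalue $\mu$ of $A$. □

Let $\xi$ be chosen uniformly among the $N$ eigenvalues of the Gram matrix with entries $N^{-1}(\mathbf x_i-\bar{\mathbf x})^T(\mathbf x_j-\bar{\mathbf x})$. This matrix has the same non-zero eigenvalues as $C$. So $\widehat s(t)$ is the average of $(1+t\xi)^{-1}$ over this choice, and

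$$s(t)=\mathbf E(1+t\xi)^{-1},\qquad \mathbf E\,\xi\le\lambda .$$

Thus $|s|\le1$, and $\theta(t)=ts(t)$ is an analytic map of the open right half-plane into itself. For real $t\ge0$ we have $0\le\widehat s\le1$ and, by Jensen's inequality,

$$1/s(t)\le\beta(t).\tag{5}$$

We use the abbreviations

$$
\begin{aligned}
\mathbf w&=\mathbf w_{\widehat W}(t),& \widehat L&=L_{\widehat W}(t)=\widehat\sigma^2-\widehat\kappa(t),\\
\mathbf w_*&=\mathbf w_W(\theta(t)),& L&=s(t)L_W(\theta(t))=\sigma^2-\kappa(t),
\end{aligned}
$$

and $e_m=e_m(t)=\mathbf w^T(\mathbf z_m-\bar{\mathbf z})$. Thus $e_1,\dots,e_N$ are the ridge residuals, whose sum is zero, and $e_0$ is the prediction error. For $t,u\ge0$ put

$$T(t,u)=\frac{tL(t)-uL(u)}{t-u}=\sigma^2-\kappa(t)-\kappa(u)+K(t,u),$$

and define $\widehat T$ in the same way from $\widehat L$. Identity (4) with $U=V=\widehat W$ gives

$$\widehat T(t,u)=N^{-1}\sum_{m=1}^Ne_m(t)e_m(u).\tag{6}$$

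For the population analogue let $\zeta(t)=(1+t\xi)^{-1}\mathbf w_*(t)^T\mathbf z_0$. Since $\xi$ is independent of $\mathbf z_0$, identity (4) with $U=V=W$ gives

$$
\mathbf E\,\zeta(t)\zeta(u)=\frac{\theta(t)-\theta(u)}{t-u}\,\mathbf w_*(t)^TW\mathbf w_*(u)=T(t,u),\qquad \mathbf E\,y_0\zeta(t)=L(t).\tag{7}
$$

These formulas show that $\widehat T$ and $T$ extend continuously to $t=u$.

### Functionals of a Sample with One Observation Deleted

Let $\bar{\mathbf z}'$ be the mean of $\mathbf z_2,\dots,\mathbf z_N$, and let

$$\widehat W'=N^{-1}\sum_{m\ge2}(\mathbf z_m-\bar{\mathbf z}')(\mathbf z_m-\bar{\mathbf z}')^T.$$

A prime marks a quantity computed from $\widehat W'$ and $\bar{\mathbf z}'$. For example, $e_m'=\mathbf w'^T(\mathbf z_m-\bar{\mathbf z}')$. Interchanging $\mathbf z_0$ and $\mathbf z_1$ turns $e'_0$ into $e'_1$, simultaneously for all $t$.

Put $\nu=1-1/N$ and $\mathbf d=\mathbf x_1-\bar{\mathbf x}'$. Then

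$$
\mathbf z_1-\bar{\mathbf z}=\nu(\mathbf z_1-\bar{\mathbf z}'),\qquad
\widehat W=\widehat W'+\nu N^{-1}(\mathbf z_1-\bar{\mathbf z}')(\mathbf z_1-\bar{\mathbf z}')^T.\tag{8}
$$

Subtracting the equations for $\mathbf k$ and $\mathbf k'$ gives $(I+tC)(\mathbf k-\mathbf k')=t\nu N^{-1}e'_1\mathbf d$. Hence

$$
\mathbf k-\mathbf k'=t\nu N^{-1}e_1'H\mathbf d,\qquad e_1=p\,e_1',\qquad p=\nu\,(1-t\nu N^{-1}\mathbf d^TH\mathbf d).\tag{9}
$$

The resolvent identity $H'-H=t\nu N^{-1}H'\mathbf d\mathbf d^TH$ shows that

$$p=\frac{\nu}{1+q},\qquad q=t\nu N^{-1}\mathbf d^TH'\mathbf d,\qquad \operatorname{Re}q\ge0 .$$

In particular, $|p|\le\nu$.

We shall use the Efron–Stein inequality [11, Theorem 3.1]: if $f$ is a square integrable function of independent $\mathbf z_1,\dots,\mathbf z_N$ and $f_m$ does not depend on $\mathbf z_m$, then $\operatorname{var}f\le\sum_m\mathbf E|f-f_m|^2$. For complex $f$ it is applied to the real and imaginary parts.

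LEMMA 2. *If $\operatorname{Re}t\ge0$, then*

$1^o$ *the $L^4$ norms of $e_0,e_0',e_1,e_1'$ are at most $a\beta^{1/2}$;*

$2^o$ $\ \|p-s\|_2+\|\widehat s-s\|_2\le a\beta\varepsilon$;

$3^o$ $\ \|e_1-se_1'\|_{4/3}+\|e_0-e_0'\|_{4/3}\le a\beta^{3/2}\varepsilon$.

Proof. $1^o$ By Lemma 1, $|\mathbf k|^4\le|t|^2\widehat\sigma^4\le|t|^2N^{-1}\sum_m y_m^4$. So (3) gives $\mathbf E|\mathbf k^T\mathbf x_0|^4\le|t|^2$. By symmetry, (1) and (3),

$$
\mathbf E|\mathbf k^T\bar{\mathbf x}|^4\le|t|^2\mathbf E\,y_1^4|\bar{\mathbf x}|^4\le\frac{8|t|^2}{N^4}\Big(\mathbf E\,y_1^4|\mathbf x_1|^4+\mathbf E\,y_1^4\ \mathbf E|\mathbf x_2+\dots+\mathbf x_N|^4\Big)\le32|t|^2\lambda^2 .
$$

This bounds $e_0=y_0-\bar y-\mathbf k^T\mathbf x_0+\mathbf k^T\bar{\mathbf x}$. The same computation with $N-1$ observations bounds $e_0'$, and hence $e_1'$. Finally, $|e_1|\le|e_1'|$.

$2^o$ The real part of $H'$ is positive semidefinite, and its imaginary part is semidefinite. Both have norm at most one. So, given $H'$, the form $\mathbf x_1^TH'\mathbf x_1$ has mean $\operatorname{tr}\Sigma H'$ and variance at most $2\gamma n^2$.

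Deleting one more observation changes $H'$ by a matrix of rank at most one and norm at most two. It therefore changes $\operatorname{tr}\Sigma H'$ by at most two. By the Efron–Stein inequality,

$$\operatorname{var}(\mathbf x_1^TH'\mathbf x_1)\le2\gamma n^2+4N.$$

Further,

$$|\mathbf d^TH'\mathbf d-\mathbf x_1^TH'\mathbf x_1|\le|\bar{\mathbf x}'|\,(2|\mathbf x_1|+|\bar{\mathbf x}'|),$$

and by (3) the right side has $L^2$ norm at most $a\sqrt{n\lambda}=a\lambda\sqrt N$. Consequently $\operatorname{var}q\le a\beta^2\varepsilon^2$. The map $q\mapsto\nu/(1+q)$ is 1-Lipschitz on the right half-plane, so $\operatorname{var}p\le a\beta^2\varepsilon^2$.

By (8) and (9),

$$p=\nu-tN^{-1}(\mathbf x_1-\bar{\mathbf x})^TH(\mathbf x_1-\bar{\mathbf x}).$$

The average of this expression over the $N$ choices of the deleted observation is $\nu-tN^{-1}\operatorname{tr}HC=\widehat s-1/N$. Hence $\mathbf Ep=s-1/N$ and $\operatorname{var}\widehat s\le\operatorname{var}p$, which proves $2^o$.

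$3^o$ Hölder's inequality gives $\|e_1-se_1'\|_{4/3}\le\|p-s\|_2\|e_1'\|_4$. Next,

$$e_0-e_0'=-(\mathbf k-\mathbf k')^T(\mathbf x_0-\bar{\mathbf x}')-e_1/(\nu N),$$

so that by (9)

$$|e_0-e_0'|\le N^{-1}|e_1'|\,\big(1+|t|\,|\mathbf d^TH\mathbf x_0|+|t|\,|\mathbf d|\,|\bar{\mathbf x}'|\big).$$

By (3), the bracket has $L^2$ norm at most $1+a|t|(\sqrt n+\sqrt{n\lambda})\le a\beta\sqrt N$. Hölder's inequality completes the proof. □

LEMMA 3. *Let $t\ge u\ge0$, $\beta=\beta(t)$, and $l(t)=\bar y-\mathbf k(t)^T\bar{\mathbf x}$. Then*

$1^o$ $\ \|\widehat T(t,u)-T(t,u)\|_2\le a\beta^2\varepsilon$;

$2^o$ $\ |s(t)s(u)\,\mathbf E\,e_0(t)e_0(u)-T(t,u)|\le a\beta^2\varepsilon$;

$3^o$ $\ s(t)\,\mathbf E\,l(t)^2\le a\beta^2\varepsilon$.

Proof. Let $\approx$ mean equality up to $a\beta^2\varepsilon$. Lemma 2 and Hölder's inequality give the following rule. In the expectation of a product whose other factor has $L^4$ norm at most $a\beta^{1/2}$, we may replace $e_1$ by $se_1'$, and $e_0$ by $e_0'$, within this accuracy.

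$1^o$ First let $t$ be complex, $\operatorname{Re}t>0$. Identity (4) with $V=\widehat W$, $U=W$ and second argument $\theta(t)=ts$ reads

$$\widehat L-L=\mathbf w_*^T(\widehat W-sW)\,\mathbf w .$$

The vector $\mathbf w_*$ is non-random, and $\|\mathbf w_*^T\mathbf z\|_4\le1+|t|^{1/2}$ by Lemma 1. Since the residuals sum to zero, $\widehat W\mathbf w=N^{-1}\sum_{m\ge1}\mathbf z_me_m$. Hence

$$
\begin{aligned}
\mathbf E\,\mathbf w_*^T\widehat W\mathbf w=\mathbf E(\mathbf w_*^T\mathbf z_1)e_1&\approx s\,\mathbf E(\mathbf w_*^T\mathbf z_1)e_1'=s\,\mathbf E(\mathbf w_*^T\mathbf z_0)e_0'\\
&\approx s\,\mathbf E(\mathbf w_*^T\mathbf z_0)e_0=s\,\mathbf E\,\mathbf w_*^TW\mathbf w .
\end{aligned}
$$

Thus $\mathbf E\widehat L\approx L$. Identity (4) with $V=\widehat W$, $U=\widehat W'$ and equal arguments, together with (8), gives $\widehat L-\widehat L'=e_1e_1'/N$. By the Efron–Stein inequality, $\operatorname{var}\widehat L\le a\beta^2/N$.

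So the function $f(t)=t(\widehat L(t)-L(t))$, which is analytic in $\operatorname{Re}t>0$ for each sample, satisfies

$$\|f(t)\|_2\le a|t|\beta^2\varepsilon .$$

For real $t>0$, Cauchy's formula on the circle with center $t$ and radius $t/2$, and Minkowski's inequality, yield $\|df/dt\|_2\le a\beta^2\varepsilon$. For $t>u>0$ the difference $\widehat T(t,u)-T(t,u)$ is the mean value of this derivative over $[u,t]$, so $1^o$ holds. The cases $u=0$ and $u=t$ follow by continuity and Fatou's lemma.

$2^o$ By $1^o$, (6) and the replacement rule,

$$
\begin{aligned}
T(t,u)\approx\mathbf E\,e_1(t)e_1(u)&\approx s(t)s(u)\,\mathbf E\,e_1'(t)e_1'(u)\\
&=s(t)s(u)\,\mathbf E\,e_0'(t)e_0'(u)\approx s(t)s(u)\,\mathbf E\,e_0(t)e_0(u).
\end{aligned}
$$

$3^o$ Given the sample, $e_0$ and $e_0'$ have means $-l$ and $-l'$. So $l$ and $l'$ inherit their bounds from Lemma 2, and the rule also allows us to exchange $l$ with $l'$. The residuals sum to zero and $l$ is symmetric in the observations, whence

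$$0=\mathbf E\,le_1\approx\mathbf E\,l'e_1\approx s\,\mathbf E\,l'e_1'=-s\,\mathbf E(l')^2\approx-s\,\mathbf E\,l^2 .\qquad□$$

### The Risk, its Estimator and its Minimum

In terms of $L$ and $T$ the definitions become

$$
\kappa-\sigma^2(1-s)=\sigma^2s-L,\qquad \Delta(t,u)=T(t,u)-s(t)L(u)-s(u)L(t)+\sigma^2s(t)s(u).\tag{10}
$$

Substituting in (2), we obtain

$$
R_0(\rho)=\iint T\,d\rho\,d\rho+2\alpha\int L\,d\rho+\alpha^2\sigma^2,\qquad \alpha=1-\int s\,d\rho .\tag{11}
$$

The same algebra expresses $\widehat R(\rho)$ through $\widehat T,\widehat L,\widehat\sigma^2$ and $\widehat\alpha=1-\int\widehat s\,d\rho$.

THEOREM 1. *Let $0<M<\infty$. Let $\eta$ be non-random, of variation at most one, with $B<\infty$, and let $d\rho=d\eta/s$. Then*

$$|R-R_0(\rho)|+|R^1-R_0(\rho)|+\mathbf E\,|\widehat R(\rho)-R_0(\rho)|\le a\sqrt M\,B\,\varepsilon .$$

*In particular, $|\mathbf E\widehat R(\rho)-R|\le\mathbf E|\widehat R(\rho)-R|\le a\sqrt M\,B\,\varepsilon$.*

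Proof. A jump of $\eta$ at zero changes neither $\widehat{\mathbf k}$, $R_0$ nor $\widehat R$, because their integrands vanish when an argument is zero. Adding such a jump, we may assume $\int d\eta=1$. The variation of $\eta$ is then at most three, and $\int\beta^4|d\eta|\le2B$.

Now $\alpha=0$ in (11), and $y_0-\widehat{\mathbf k}^T\mathbf x_0-\widehat l=\int e_0\,d\eta$. Therefore

$$R_0=\iint T\,d\rho\,d\rho,\qquad R=\iint s(t)s(u)\,\mathbf E\,e_0(t)e_0(u)\,d\rho(t)\,d\rho(u).$$

By (5), $|d\rho|\le\beta\,|d\eta|$. Statements $1^o$ and $2^o$ of Lemma 3 give

$$
|R-R_0|+\mathbf E\Big|\iint\widehat T\,d\rho\,d\rho-R_0\Big|\le a\varepsilon\iint\beta(\max(t,u))^4\,|d\eta(t)|\,|d\eta(u)|\le aB\varepsilon .
$$

Statement $3^o$ of that lemma and (5) give

$$0\le R-R^1=\mathbf E\Big(\int l\,d\eta\Big)^2\le3\int\mathbf E\,l^2\,|d\eta|\le aB\varepsilon .$$

It remains to bound the two terms of $\widehat R$ that contain $\widehat\alpha=\int(s-\widehat s)\,d\rho$. We have $|\widehat\alpha|\le\int|d\rho|$, $\ 0\le\widehat L\le\widehat\sigma^2$ and $\|\widehat\sigma^2\|_2\le1$. By statement $2^o$ of Lemma 2,

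$$
\mathbf E\Big|2\widehat\alpha\int\widehat L\,d\rho+\widehat\alpha^2\widehat\sigma^2\Big|\le3\|\widehat\alpha\|_2\int|d\rho|\le a\varepsilon\int\beta^2|d\eta|\int\beta\,|d\eta|\le aB\varepsilon .\qquad□
$$

THEOREM 2. *Let $0<M<\infty$, and suppose that a function $\rho^{\rm opt}$ of bounded variation satisfies*

$$\int\Delta(t,u)\,d\rho^{\rm opt}(u)=\kappa(t)-\sigma^2(1-s(t)),\qquad t\ge0 .$$

*Then for every $\rho$ of bounded variation*

$$R_0(\rho)\ge R_0(\rho^{\rm opt})=\sigma^2-\int s(t)\phi(ts(t))\,d\rho^{\rm opt}(t).$$

Proof. By (7) and (10),

$$\Delta(t,u)=\mathbf E\,[\zeta(t)-s(t)y_0]\,[\zeta(u)-s(u)y_0].$$

Since $\mathbf E\,\zeta(t)^2\le\sigma^2$ by Lemma 1, the kernel $\Delta$ is bounded and positive semidefinite. The right side of the equation for $\rho^{\rm opt}$ equals $s(t)\phi(ts(t))$. Completing the square in (2), we find

$$R_0(\rho)=\sigma^2-\int s(t)\phi(ts(t))\,d\rho^{\rm opt}(t)+\mathbf E\Big(\int(\zeta-sy_0)\,d(\rho-\rho^{\rm opt})\Big)^2.\qquad□$$

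**Remark 2.** The formula for the empirical risk in [1, Theorem 8.5] also follows. With the normalization $\int d\eta=1$, (6) shows that

$$R^{\rm emp}=\widehat\sigma^2-2\widehat{\mathbf k}^T\widehat{\mathbf g}+\widehat{\mathbf k}^TC\widehat{\mathbf k}=\iint\widehat T\,d\eta\,d\eta .$$

By Lemma 3, its $L^2$ distance from $\sigma^2-2\int\kappa\,d\eta+\iint K\,d\eta\,d\eta$ is at most $a\sqrt MB\varepsilon$. Here the exponent 4 in $B$ may be lowered to 2.

### Special cases

**Example 1.** For ordinary ridge regression, $\eta$ has a single unit jump at $t$. Then (11) gives

$$R_0=\frac{T(t,t)}{s^2(t)}=\frac1{s^2(t)}\,\frac d{dt}\big[t(\sigma^2-\kappa(t))\big],$$

as in [1]. By (6), $\widehat T(t,t)$ is the mean squared residual. This is the relation between risk and residuals on which generalized cross-validation [3] rests.

**Example 2.** Let $y$ be independent of $\mathbf x$. Then $\phi=0$, and averaging over the responses gives exactly

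$$\mathbf E\,\widehat\kappa(t)=\sigma^2N^{-1}\mathbf E\operatorname{tr}\,(tHC)=\sigma^2(1-s(t)).$$

This confirms the first power of $1-s$ in the definition of $\kappa$.
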